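# Structure Identification of NDS without Timestamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper identifies the interconnections of a stable linear Networked Dynamic System (NDS) when each sensor reports only an unordered collection of values, with no sampling times. The sampling instants must be independent of the input and have bounded local density. The noise is i.i.d. at each sensor, with an unknown symmetric law having enough moments. If the transfer matrix determines the $m$ unknown parameters, then one random input with $12m+3$ sinusoids gives a consistent estimate of them. No rank condition is needed, but the estimator solves a nonconvex problem. We also determine the cost of losing the timestamps. Consider polynomially conditioned networks in steady state, with bounded outputs, a fixed number of sensors and a fixed level of Gaussian noise. For a single run, the logarithm of the optimal sample size is of order $\sqrt{m\ln m}$ for binary links and $m\ln m$ for real weights. With $m$ labeled runs polynomially many samples suffice, and $m^{1-o(1)}$ runs are necessary for this.

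**Index Terms:** Structure identification, Unknown sampling times, Cumulants, Sample complexity, Networked dynamic system

## I. Introduction

### A. Motivation and Practical Significance

The sensors of a large network seldom sample together, regularly, or quickly. Ma and Zhou [1] showed that interconnections can nevertheless be estimated, because every steady-state sample is a linear measurement of finitely many tangential interpolations of the transfer matrix.

The coefficients of that measurement contain $e^{\lambda t}$, where $t$ is the sampling instant on the clock of the input generator. The samples may therefore be asynchronous, but the clocks may not. In a dispersed network this requirement can fail in three ways:

- **Unknown clocks:** offsets, drift and jitter corrupt the phase of the regressor.
- **Unknown losses:** once an unknown number of samples is dropped, an index no longer indicates a time.
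- **Unknown order:** samples are reordered in transit, or stored only as a histogram.

We ask whether the structure can be identified when all three occur, and how many samples this takes.

### B. Literature Review and Existing Gaps

For known irregular instants, González et al. [3] gave a consistent continuous-time estimator under multisine excitation. Zhou [2] treated structured descriptor systems under a full normal rank condition. Ma and Zhou [1] allowed asynchronous sampling and replaced that condition by rank conditions on two regression matrices. All three methods use the sampling instants.

For unknown instants, Haghighatshoar and Caire [4] identified impulse responses from samples subject to deletions, with the order preserved. Kumar [5] showed that unordered samples at unknown uniform locations do not determine a general bandlimited signal. Huang and Schneider [6] studied linear dynamics from unordered state vectors. Recke and Hansen [7] proved that cumulants of the stationary state vector of a non-Gaussian Lévy-driven network determine its drift, generically and up to scale. Here, in contrast, the state is hidden and no two values are known to be simultaneous.

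Several of our tools have precedents. Recovering phase from third-order statistics is classical [8]. Symmetry of an unknown noise was exploited in [9], and our dimension count adapts Sontag's argument [10]. Unordered noisy samples form a noisy permutation channel [11], [12]. The information bound in Lemma 5 is of the type proved by Han and Niles-Weed [13, Cor. 1.4], combined with moment comparison for Gaussian mixtures [14]. We include a short proof of the version needed.

To our knowledge, neither the identifiability of an NDS from untimed scalar samples nor its sample complexity has been established.

### C. Main Contributions

- **Identifiability is not lost.** For a stable NDS and almost every input of a specified form, $2m+1$ cumulants of each sensor's values determine that sensor's row of the transfer matrix. This holds for all admissible parameters at once, whatever the size of the network (Theorem 2).
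- **The sampling schedule need not be known.** For an identifiable NDS, under the sampling and noise assumptions of Section II, the estimator is consistent. Its rate is $N^{-1/2}$ outside an explicit degenerate set (Theorem 3).
- **The cost is determined up to constants in the exponent.** For steady-state data with Gaussian noise and bounded outputs, we prove lower bounds for every NDS (Theorem 5). With a fixed number of sensors, the estimator matches them for every polynomially conditioned NDS (Theorem 4 and Corollary 1).

These results are statistical. We make no claim of computational efficiency.

### D. Paper Organization

Section II formulates the problem, Section III gives the algorithm, and Section IV analyzes it. Section V contains an example and Section VI concludes. Proofs are in the Appendix.

We write $j=\sqrt{-1}$, $\bar a$ for the conjugate of a scalar, $\star^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{KL}$ for relative entropy. The relation $\asymp$ means equality up to constant factors.

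## II. Problem Formulation and Preliminaries

### A. Model of the NDS

We use the model of [1]. Stacking the known descriptor subsystems gives

$$
\begin{bmatrix}E\dot x\\ z\\ y\end{bmatrix}=
\begin{bmatrix}A_{xx}&B_{xv}&B_{xu}\\ C_{zx}&D_{zv}&D_{zu}\\ C_{yx}&D_{yv}&D_{yu}\end{bmatrix}
\begin{bmatrix}x\\ v\\ u\end{bmatrix},\qquad
v=\Big(\Phi_0+\sum_{i=1}^m\theta_i\Phi_i\Big)z .
$$

Let $H(s,\theta)$ be the $m_y\times m_u$ transfer matrix from $u$ to $y$. It is real and rational in $(s,\theta)$. A *sensor* is one scalar output $y_k$, and $h_k(s,\theta)$ is the corresponding row of $H$.

**Assumption 1.** The admissible set $\Theta\subset\mathbb R^m$ is compact. For each $\theta\in\Theta$, the NDS is regular, well-posed and asymptotically stable.

The NDS is *identifiable* if $\theta\mapsto H(\cdot,\theta)$ is injective on $\Theta$. This is necessary for identification from steady-state responses, even with perfect clocks.

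### B. Model of Input-Generation System

Choose the time unit so that the available frequency band is $[0,1]$, and let $\mathcal T=\{(\omega,\nu):\omega,\nu>0,\ \omega+\nu<1\}$. A *triad* is an element $d=(\omega,\nu,p_1,p_2,p_3)$ of $\mathcal D=\mathcal T\times(\mathbb C^{m_u})^3$. The input is a sum of $B$ triads:

$$
u(t)=\sum_{b=1}^B\operatorname{Re}\big\{p_{b1}e^{j\omega_bt}+p_{b2}e^{j\nu_bt}+p_{b3}e^{j(\omega_b+\nu_b)t}\big\}.\tag{1}
$$

It is produced by a generator $\dot\xi=\Xi\xi$, $u=\Pi\xi$ of order $6B$, as in [1].

The triads are drawn independently. In each, $(\omega,\nu)$ is uniform on $\mathcal T$ and $p_i=\alpha\tilde p_i/(3B)$. Here $\alpha$ is uniform on $[0,1]$, each $\tilde p_i$ is uniform on the unit ball of $\mathbb C^{m_u}$, and all these variables are independent. Thus $\|u(t)\|\le1$. The estimator knows the drawn triads.

### C. Problem Formulation and Preliminaries

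Sensor $k$ records $Y_{ki}=y_k(t_{ki})+n_{ki}$ for $i=1,\dots,N$.

**Assumption 2.** The instants $t_{ki}>0$ are unknown and are fixed independently of the input and the noise. Each sensor has at most $D$ instants in any interval $[t,t+1)$.

**Assumption 3.** The noise is independent of the input. At each sensor it is i.i.d., with an unknown law that is symmetric about zero and has a finite moment of order $8m+6$.

There is no lower bound on the sampling rate and no probabilistic model of the instants.

**Identification Problem:** Estimate $\theta$ from the subsystem models, the input parameters, and the $m_y$ multisets $\{Y_{k1},\dots,Y_{kN}\}$.

**Definition 1 (Triad cumulants).** Let $\mathcal C_r(a_1,a_2,a_3)$ be the $r$-th cumulant of
$$\operatorname{Re}\{a_1e^{j\varphi}+a_2e^{j\psi}+a_3e^{j(\varphi+\psi)}\},$$
where $\varphi,\psi$ are independent uniform phases. For a row $h$ and a triad $d$, put

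$$
f_r(h;d)=\mathcal C_r(a_1,a_2,a_3),\qquad a_1=h(j\omega)p_1,\quad a_2=h(j\nu)p_2,\quad a_3=h(j\omega+j\nu)p_3 .
$$

The function $\mathcal C_r$ is a homogeneous polynomial of degree $r$ in the real and imaginary parts of its arguments. One of its terms is enough for our purposes.

**Lemma 1.** For $r=2l+3$ with $l\ge0$, the part of $\mathcal C_r$ of degree one in $a_2$ and degree one in $a_3$ is
$$\beta_l|a_1|^{2l}\operatorname{Re}\{a_1a_2\bar a_3\},$$
where $\beta_l$ is real and $|\beta_l|\ge1$.

## III. Two-Stage Structure Identification Algorithm

Fix $q\ge1$ and set $R=2q+1$. The algorithm uses the orders $r=3,5,\dots,R$. Except in Section IV-C, we take $q=2m+1$ and $B\ge4m+1$.

### Stage 1: Estimation of Odd Cumulants from Untimed Data

Let $\hat\kappa_{k,r}$ be the $r$-th cumulant of the empirical distribution of sensor $k$. It is a polynomial in the averages $N^{-1}\sum_iY_{ki}^{r'}$, $r'\le r$. Its model counterpart is

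$$
\kappa_{k,r}(\theta)=\sum_{b=1}^Bf_r\big(h_k(\cdot,\theta);d_b\big).
$$

Stack these over $r$ into $\kappa_k(\theta)$, and then over $k$ into $\kappa(\theta)$. Define $\hat\kappa$ likewise.

**Theorem 1 (Cumulant estimation).** Under Assumptions 1–3, for every $\theta\in\Theta$ and every initial state, $\hat\kappa-\kappa(\theta)=O_P(N^{-1/2})$. The probability is over the input and the noise.

Transient samples need not be removed, so no bound on the settling time is required.

### Stage 2: Parameter Reconstruction by Cumulant Matching

Take a measurable minimizer

$$
\hat\theta\in\arg\min_{\vartheta\in\Theta}\|\hat\kappa-\kappa(\vartheta)\|_\infty .\tag{2}
$$

**Remark 1.** The random frequencies prevent aliasing. For any fixed multisine, Dirichlet's approximation theorem gives a sparse schedule along which the steady-state output converges to a constant.

## IV. Theoretical Analysis

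### A. Persistent Excitation and Identifiability Conditions

A histogram cannot detect a time shift. This motivates the following definition.

**Definition 2.** A parameter $\theta$ is *degenerate* if there is a direction $v\in\mathbb R^m\setminus\{0\}$ such that, for every $k$, either $h_k(\cdot,\theta)\equiv0$ or
$$\partial_vh_k(s,\theta)=\tau_k\,s\,h_k(s,\theta)\quad\text{for some }\tau_k\in\mathbb R .$$

**Theorem 2 (Identifiability without timestamps).** Let Assumption 1 hold, with $q=2m+1$ and $B\ge4m+1$. For almost every $(d_1,\dots,d_B)\in\mathcal D^B$, the following hold for all $\theta,\theta'\in\Theta$ and all $k$.

1. $\kappa_k(\theta)=\kappa_k(\theta')$ if and only if $h_k(\cdot,\theta)=h_k(\cdot,\theta')$.
2. The Jacobian of $\kappa$ at $\theta$ has full column rank if and only if $\theta$ is nondegenerate.

In particular, $\kappa$ is injective exactly when the NDS is identifiable.

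**Remark 2.** For fixed $m_y$, both counts have the optimal order. If $\Theta$ has an interior point, a continuous injective statistic needs at least $m$ real components. Hence $m_yq\ge m$. Also $6m_yB\ge m$, even for timestamped steady-state data.

### B. Asymptotic Properties of the Estimator

**Theorem 3 (Consistency and rate).** Let Assumptions 1–3 hold, let the NDS be identifiable, and take $q=2m+1$ and $B\ge4m+1$. Then $\mathbb E\|\hat\theta-\theta\|^2\to0$ for every $\theta\in\Theta$. If $\theta$ is nondegenerate, then $\hat\theta-\theta=O_P(N^{-1/2})$. If $\Theta$ has an interior point, almost every $\theta\in\Theta$ is nondegenerate.

**Remark 3.** Degeneracy is a real obstruction. Let $\theta$ be a degenerate interior point with no zero row. Uniformly on the band,
$$h_k(j\omega,\theta+\epsilon v)=e^{j\epsilon\tau_k\omega}h_k(j\omega,\theta)+O(\epsilon^2).$$
Consider the input (1) in steady state with Gaussian noise. Data from $\theta+\epsilon v$ are then within relative entropy $O(N\epsilon^4)$ of data from $\theta$ with the schedules shifted by $\epsilon\tau_k$. No estimator has error $o_P(N^{-1/4})$ uniformly over nearby parameters and all schedules.

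### C. Sample Complexity

In this subsection the NDS is in steady state, and all noise variables are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

An *experiment* consists of $L$ runs. Their inputs are arbitrary multisines, possibly random, chosen in advance. They must keep all noise-free outputs in $[-1,1]$ for every $\theta\in\Theta$. Each sensor delivers one multiset of $N$ values per run, so the total sample size is $n=m_yLN$. The run label is the only timing information.

**Definition 3.** Fix $0<\varepsilon\le1/2$. An experiment and an estimator *succeed* if the following holds for every schedule satisfying Assumption 2 in each run. With probability at least $0.9$ over the inputs,
$$\mathbb P_{\rm noise}\big(\|\hat\theta-\theta\|<\varepsilon\big)\ge0.9\quad\text{for all }\theta\in\Theta .$$
Let $n^\star$ be the least $n$ for which success is possible.

We consider binary links, $\Theta=\{0,1\}^m$, where success means exact recovery, and real weights, $\Theta=[0,1]^m$. An upper bound requires a quantitative form of identifiability. Define the distance modulo a delay by

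$$
\operatorname{dist}(h,\tilde h)=\inf_{\tau\in\mathbb R}\ \sup_{0\le\omega\le1}\|\tilde h(j\omega)-e^{j\tau\omega}h(j\omega)\| .
$$

**Assumption 4 (Conditioning).** There is $K\ge\max\{3,m,m_u,m_y,D,1/\varepsilon\}$ such that, for all $k$, all $\omega\in[0,1]$ and all $\theta,\theta'\in\Theta$,

$$
K^{-1}\le\|h_k(j\omega,\theta)\|\le1,\qquad \|\partial_\omega h_k(j\omega,\theta)\|\le K,
$$
$$
\|h_k(j\omega,\theta)-h_k(j\omega,\theta')\|\le K\|\theta-\theta'\|,\qquad
\max_k\operatorname{dist}\big(h_k(\cdot,\theta),h_k(\cdot,\theta')\big)\ge K^{-1}\|\theta-\theta'\| .
$$

A family of networks is *polynomially conditioned* if this holds with $K=m^{O(1)}$.

**Theorem 4 (Upper bound).** Let Assumptions 1 and 4 hold, and let $1\le L\le m$. With $C$ depending only on $\sigma$,

$$
\ln n^\star\le
\begin{cases}C\big(\sqrt{(m/L)\ln K}+\ln K\big),&\Theta=\{0,1\}^m,\\[2pt] C\,(m/L)\ln K,&\Theta=[0,1]^m.\end{cases}
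$$

The bounds are attained by independent inputs (1) with $B=K^{O(1)}$, and by the estimator (2) with a suitable $q$ and the cumulants of all runs stacked.

**Theorem 5 (Lower bound).** There are $c,x_0>0$, depending only on $\sigma$, with the following property. For every NDS satisfying Assumption 1, if $x=m/(m_yL)\ge x_0$, then

$$
\ln n^\star\ge
\begin{cases}c\sqrt{x\ln x},&\Theta=\{0,1\}^m,\\[2pt] c\,x\ln x,&\Theta=[0,1]^m.\end{cases}
$$

Comparing the two theorems gives the cost of missing timestamps.

**Corollary 1.** Fix $\sigma$, $m_y$ and $\delta\in(0,1)$. For a polynomially conditioned family satisfying Assumption 1, with $L\le m^{1-\delta}$ and $m\to\infty$,

$$
\ln n^\star\asymp\sqrt{\frac mL\ln m}\quad\text{for binary links},\qquad
\ln n^\star\asymp\frac mL\ln m\quad\text{for real weights}.
$$

In both cases $n^\star$ is polynomial in $m$ when $L=m$, and it can be polynomial only if $L\ge m^{1-o(1)}$.

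**Remark 4.** The two exponents arise for different reasons. Roughly, a histogram resolves $\ln N/\ln\ln N$ moments, each to about $\ln N$ bits. Real weights need $m$ moments in total, whereas binary links need only $m$ bits.

## V. An Illustrative Example

This example is analytical. One actuator drives $m\ge2$ resonators through known links, and resonator $i$ is joined to a single sensor by a link of unknown weight $\theta_i\in[0,1]$:

$$
H(s,\theta)=\frac12+\frac1{4m}\sum_{i=1}^m\theta_iF_i(s),\qquad F_i(s)=\frac{2\zeta s}{s^2+2\zeta s+(i/m)^2},\qquad\zeta=\frac1{8m^2}.
$$

With one actuator and one sensor, neither full normal rank condition of [2] holds.

On the imaginary axis, $\operatorname{Re}F_i\ge0$ and $|F_i|\le1$. Hence $\operatorname{Re}H\ge1/2$ and $|H|\le3/4$. Also $|\partial_\omega F_i|\le4\zeta^{-3}$ on the band.

At $\omega=i/m$ we have $F_i=1$ and $\sum_{i'\ne i}|F_{i'}|\le2\zeta m^2=1/4$. Choose $i$ to maximize $|\theta_i-\theta_i'|$, and let $H,H'$ be the two responses at that frequency. Then

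$$
\big||H|-|H'|\big|=\frac{|\operatorname{Re}\{(H-H')\overline{(H+H')}\}|}{|H|+|H'|}\ge\frac{5}{48m}\|\theta-\theta'\|_\infty .
$$

For fixed $D$ and $\varepsilon$, Assumption 4 therefore holds with $K=O(m^6)$, and Corollary 1 applies.

## VI. Conclusions

Under input-independent sampling of bounded local density and symmetric i.i.d. noise with enough moments, every identifiable stable NDS can be identified from one histogram per sensor. For polynomially conditioned networks, in the Gaussian setting of Section IV-C, the required sample size is known up to constants in the exponent. Event-triggered sampling, process noise and efficient computation of (2) remain open.

## Appendix

### A. Proof of Lemma 1

Let $I_n$ be the modified Bessel functions and put $w=I_1/I_0$. Expand the moment generating function of the variable in Definition 1 in $(a_2,a_3)$. Its constant term is $I_0(t|a_1|)$, and its linear terms vanish on averaging over $\psi$. Its bilinear term is
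$$\tfrac12t^2I_1(t|a_1|)\operatorname{Re}\{a_1a_2\bar a_3\}/|a_1| .$$
The bilinear term of its logarithm is therefore the same expression with $w$ in place of $I_1$.

Write $w(x)=\sum_l(-1)^lw_lx^{2l+1}$. The equation $w'=1-w/x-w^2$ gives
$$w_0=\tfrac12,\qquad(2l+2)w_l=\sum_{i+i'=l-1}w_iw_{i'}\quad(l\ge1).$$
By induction, $w_l\ge\frac128^{-l}$. Thus $\beta_l=(-1)^l(2l+3)!\,w_l/2$ has modulus at least one. ∎

### B. Proof of Theorem 1

Fix a sensor, drop its index, and set $S(\lambda)=N^{-1}\sum_ie^{j\lambda t_i}$. We first record a standard large-sieve estimate. Majorizing the indicator of a unit interval $I$ by a Gaussian gives

$$
\int_I|S|^2\le\frac{e^{1/8}\sqrt{2\pi}}{N^2}\sum_{i,i'}e^{-(t_i-t_{i'})^2/2}\le\frac{10D}N .
$$

Let $\Omega=(\omega_b,\nu_b)_{b\le B}$. Each pair has density at most $2$ on the unit square. For $\mathbf k\in\mathbb Z^{2B}\setminus\{0\}$, integrating first over a frequency with nonzero coefficient yields $\mathbb E|S(\mathbf k\cdot\Omega)|^2\le20D/N$.

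The steady-state output is $g(\Omega t)$, where $g$ is a trigonometric polynomial on the $2B$-torus. The moduli of its coefficients sum to at most $M=\sup_{[0,1]}\|h(j\omega)\|$. The nonzero frequencies of $g,g^2,\dots,g^R$ lie in a fixed set of at most $(6B+1)^R$ vectors $\mathbf k$. Let $W$ be the maximum of $|S(\mathbf k\cdot\Omega)|$ over this set. Then $W$ does not depend on $\theta$, and

$$
\mathbb EW^2\le20D(6B+1)^R/N.\tag{3}
$$

Condition on the input. Let $\boldsymbol\varphi$ be uniform on the torus, let $n_0$ be an independent noise variable, and define
$$e_r=\frac1N\sum_i\big(g(\Omega t_i)+n_i\big)^r-\mathbb E\big(g(\boldsymbol\varphi)+n_0\big)^r .$$
The binomial expansion and independence give, for $r\le R$,

$$
|\mathbb E_{\rm noise}e_r|\le W\,\mathbb E(M+|n_0|)^r,\qquad
\operatorname{Var}_{\rm noise}e_r\le\mathbb E(M+|n_0|)^{2r}/N.\tag{4}
$$

Hence $e_r=O_P(N^{-1/2})$. The transient decays exponentially, so its absolute values have a bounded sum over the schedule. It changes each empirical moment by $O_P(1/N)$.

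Cumulants are polynomials in moments and add over independent summands. The $B$ triads of $g(\boldsymbol\varphi)$ are independent, and the odd cumulants of $n_0$ vanish. The odd cumulants of $g(\boldsymbol\varphi)+n_0$ are therefore $\kappa_{k,r}(\theta)$. ∎

### C. Proof of Theorem 2

For rows $h,\tilde h$ with amplitudes $a_i,\tilde a_i$ as in Definition 1, and for $r=2l+3$, put

$$
X=|a_1|^{2l}a_1a_2\bar a_3-|\tilde a_1|^{2l}\tilde a_1\tilde a_2\bar{\tilde a}_3 .\tag{5}
$$

**Lemma 2.** Let $r\ge3$ be odd, and let $h,\tilde h,g$ be real rational rows without poles on $j[0,1]$.

1. If $f_r(h;\cdot)\equiv f_r(\tilde h;\cdot)$ on $\mathcal D$, then $h=\tilde h$.
2. $\partial_\epsilon f_r(h+\epsilon g;\cdot)|_{\epsilon=0}\equiv0$ if and only if $h=0$ or $g=\tau sh$ for some real $\tau$.

*Proof.* For part 1, apply Lemma 1 with $p_3$ and with $jp_3$ to get $X\equiv0$. If either row is zero, so is the other. Otherwise, varying $p_3$ shows that the rows are proportional at almost every frequency in the band. Hence $\tilde h=\rho h$ for a nonzero real rational scalar $\rho$.

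Now $X\equiv0$ becomes the rational identity
$$\rho(s)^{l+1}\rho(-s)^l\rho(s')\rho(-s-s')=1 .$$
For generic fixed $s$, a finite zero or pole of $\rho(s')$ cannot be cancelled. So $\rho$ is a real constant with $\rho^r=1$, which gives $\rho=1$.

For part 2, suppose that the derivative vanishes and $h\ne0$. Differentiating (5) and varying $p_3$ gives $g=\rho h$, where
$$(l+1)\rho(s)+l\rho(-s)+\rho(s')+\rho(-s-s')=0 .$$
Applying $\partial_s\partial_{s'}$ shows that $\rho$ is affine. Substitution then shows that its constant term is zero. The converse follows from homogeneity and from the invariance of $\mathcal C_r$ under shifts of $(\varphi,\psi)$. ∎

A histogram reveals only a sum over the triads. The next lemma shows that, for almost every choice of triads, this sum never cancels.

**Lemma 3.** Let $Z\subset\mathbb R^n$ be open, and let $F:Z\times\mathcal D\to\mathbb R^q$ be real analytic. Suppose that $\lambda\cdot F(z,\cdot)$ is nonconstant for every $z\in Z$ and every $\lambda\ne0$. If $q>n$ and $B\ge n+q$, then for almost every $(d_b)\in\mathcal D^B$,
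$$\sum_bF(z,d_b)\ne0\quad\text{for all }z\in Z .$$

*Proof.* Let $e=\dim\mathcal D^B$. Consider first the zeros $(z,(d_b))$ at which the Jacobian in $(d_b)$ has rank $q$. They form a manifold of dimension $n+e-q<e$, whose projection to $\mathcal D^B$ is null.

At any other zero, there is a unit vector $\lambda$ such that every $d_b$ is a critical point of $G=\lambda\cdot F(z,\cdot)$. The function $G$ is analytic and nonconstant on the connected set $\mathcal D$. So for each $b$ there is a partial derivative operator $\partial^{(b)}$, of order at least one, with
$$\partial^{(b)}G(d_b)=0,\qquad\nabla\partial^{(b)}G(d_b)\ne0 .$$
For each of the countably many choices of these operators, the conditions define a submanifold of codimension $B$ in the variables $(z,\lambda,(d_b))$. Its dimension is $n+q-1+e-B<e$, so its projection is null as well. ∎

Let $U\supset\Theta$ be the open set of parameters for which the closed-loop pencil is nonsingular on $j[0,1]$. For each $k$, apply Lemma 3 twice with $n=2m$:

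- On $\{(\theta,\theta')\in U^2:h_k(\cdot,\theta)\ne h_k(\cdot,\theta')\}$, take $F_r=f_r(h_k(\cdot,\theta);d)-f_r(h_k(\cdot,\theta');d)$.
- On the set of $(\theta,v)\in U\times\mathbb R^m$ for which $sh_k$ and $\partial_vh_k$ are linearly independent over $\mathbb R$, take $F_r=\partial_vf_r(h_k(\cdot,\theta);d)$.

Both sets are open. By Lemma 2, no $F_r(z,\cdot)$ vanishes identically. These functions are homogeneous of distinct positive degrees in $(p_1,p_2,p_3)$, so the hypothesis of Lemma 3 holds.

The first application proves part 1. The second proves full column rank at nondegenerate points. At a degenerate point, the Jacobian annihilates $v$ by Lemma 2. ∎

### D. Proof of Theorem 3

The triads have a density. By Theorem 2, $\kappa$ is almost surely continuous and injective on the compact set $\Theta$, so its inverse is continuous. By (2) and Theorem 1,
$$\|\kappa(\hat\theta)-\kappa(\theta)\|_\infty\le2\|\hat\kappa-\kappa(\theta)\|_\infty=O_P(N^{-1/2}).$$
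Thus $\hat\theta\to\theta$ in probability. Since $\Theta$ is bounded, the convergence also holds in mean square.

Let $\theta$ be nondegenerate. Full column rank near $\theta$, together with compactness away from it, gives $\|\vartheta-\theta\|\le C_\theta\|\kappa(\vartheta)-\kappa(\theta)\|_\infty$ on $\Theta$. The constant $C_\theta$ is almost surely finite and does not depend on $N$. This proves the rate.

Finally, fix an input for which Theorem 2 holds. By injectivity and the constant rank theorem, the Jacobian has full column rank at some interior point. Its entries are rational in $\theta$, so the rank drops only on a null set. ∎

### E. Proof of Theorem 4

We use three classical facts about real polynomials $P$ of degree at most $r$.

- **(P1)** In one variable, each coefficient of $P$ has modulus at most $6^r\sup_{[0,1]}|P|$. This follows from Bernstein's growth inequality on the unit disc and Cauchy's estimate.
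- **(P2)** If $V\subset\mathbb R^n$ is a convex body and $S\subset V$ has positive measure, then $\sup_V|P|\le(4n|V|/|S|)^r\sup_S|P|$ [15].
- **(P3)** If $P'$ is monotone and $|P'|\ge\lambda$ on an interval, then $|\int e^{jP}|\le4/\lambda$ over that interval. This is van der Corput's lemma [16, Ch. VIII].

**Step 1: A quantitative form of Lemma 2.**

**Lemma 4.** Let $0<\gamma\le1$. Suppose that on the band the rows $h,\tilde h$ have norms in $[\gamma,1]$ and derivatives of norm at most $1/\gamma$, and that $\operatorname{dist}(h,\tilde h)\ge\gamma$. Let $\tilde d=(\omega,\nu,\tilde p_1,\tilde p_2,\tilde p_3)$ be drawn as in Section II-B. Then, for every odd $r\ge3$ and an absolute constant $C$,

$$
\mathbb P\Big(|f_r(h;\tilde d)-f_r(\tilde h;\tilde d)|\ge\Big(\frac\gamma{Cm_u}\Big)^{r+1}\Big)\ge\frac{\gamma^6}{Cr^2}.
$$

*Proof.* Abbreviate $h(j\omega)$ by $h(\omega)$. On the closed triangle, let $X^\sharp(\omega,\nu)$ be the maximum of $|X|$ in (5) over unit vectors $p_i$. Set
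$$\mathcal P=\|h(\omega)\|^{2l+1}\|h(\nu)\|\,\|h(\omega+\nu)\|,$$
and define $\tilde{\mathcal P}$ likewise. Put $\eta=\gamma/16$. We first show that $X^\sharp>\eta\mathcal P$ somewhere.

Suppose not. Write $\tilde h=\rho h+h_\perp$ with $h_\perp h^*=0$. Choosing each $p_i$ as $h^*/\|h\|$ at its own frequency gives

$$
\big|1-|\rho(\omega)|^{2l}\rho(\omega)\rho(\nu)\overline{\rho(\omega+\nu)}\big|\le\eta .\tag{6}
$$

In particular, $|\tilde a_1|^{2l+1}|\tilde a_2|\ge(1-\eta)\mathcal P$. Replacing $p_3$ by a unit vector along $h_\perp^*$ makes $a_3=0$, and so gives $\|h_\perp\|\le\eta/(1-\eta)\le2\eta$.

By (6), $\rho$ has no zeros. Write $\rho=e^{\chi+j\phi}$ with $\chi,\phi$ real and continuous. Take logarithms in (6). The triangle is connected, so after subtracting a multiple of $2\pi$ from $\phi$ we obtain

$$
|(2l+1)\chi(\omega)+\chi(\nu)+\chi(\omega+\nu)|\le2\eta,\qquad|\phi(\omega)+\phi(\nu)-\phi(\omega+\nu)|\le2\eta .
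$$

Taking $\omega=\nu=0$, and then $\nu=0$, gives $|\chi|\le2\eta$.

The function $\phi_0(\omega)=\phi(\omega)-\phi(1)\omega$ satisfies the same inequality as $\phi$ and vanishes at $1$. Let $G=\max|\phi_0|$. For $\omega\le1/2$, taking $\nu=\omega$ gives $|\phi_0(\omega)|\le G/2+\eta$. For $\omega>1/2$, taking $\nu=1-\omega$ then gives $|\phi_0(\omega)|\le G/2+3\eta$. Thus $G\le6\eta$. It follows that
$$\operatorname{dist}(h,\tilde h)\le4\eta+6\eta+2\eta<\gamma,$$
a contradiction.

Fix a point where $X^\sharp>\eta\mathcal P$, and let $\mathcal P_0=\max(\mathcal P,\tilde{\mathcal P})\ge\gamma^r$ at that point. Since also $X^\sharp\ge\tilde{\mathcal P}-\mathcal P$, we have $X^\sharp\ge\gamma\mathcal P_0/32$ there.

Moving a frequency by at most $\zeta$ changes either row by a relative amount at most $\zeta/\gamma^2$. For $\zeta=\gamma^3/(256r)$, moving all three frequencies by at most $\zeta$ changes $X$ by at most
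$$2\big((1+\zeta/\gamma^2)^r-1\big)\mathcal P_0\le\gamma\mathcal P_0/64 .$$
Hence $X^\sharp\ge\gamma^{r+1}/64$ on the copy of the triangle contracted toward that point by the factor $\zeta$. This copy has probability $\zeta^2$.

Fix frequencies in the copy. Choose maximizing unit vectors, with the phase of $p_3$ making $X$ real. Evaluate $f_r(h;\cdot)-f_r(\tilde h;\cdot)$ at $(p_1,t_2p_2,t_3p_3)$. By Lemma 1, the coefficient of $t_2t_3$ has modulus at least $X^\sharp$. Applying (P1) twice, the supremum of the difference over the three unit balls is at least $36^{-r}X^\sharp$.

By (P2) in dimension $6m_u$, the modulus of the difference is at least $\frac12(48m_u)^{-r}$ times this supremum with probability at least $1/2$. ∎

**Step 2: Sums over triads are rarely small.**

From now on, constants depend only on $\sigma$. We will have $q\le4K$ and $B\ge K$, so factors such as $(CRm_uK)^R$ are $B^{O(q)}$.

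Fix $\theta,\theta'$ with $\|\theta-\theta'\|\ge\varepsilon/2$. For some sensor, Lemma 4 applies with $\gamma=1/(2K^2)$. Let $F(d)\in\mathbb R^q$ be the difference of that sensor's triad cumulants at $\theta$ and $\theta'$. We claim that, for suitable $C_0$ and $C_1$,

$$
|\mathbb Ee^{j\lambda\cdot F(d)}|\le1-K^{-C_0}\quad\text{whenever }\|\lambda\|_\infty\ge\Lambda:=B^{C_1q}.\tag{7}
$$

Given $\tilde d$, the phase is a polynomial in the amplitude variable:
$$P(\alpha)=\sum_r\lambda_r(3B)^{-r}F_r(\tilde d)\,\alpha^r .$$
Apply Lemma 4 at an order with $|\lambda_r|\ge\Lambda$. With probability at least $4K^{-C_0}$, some coefficient of $P$ has modulus at least $48R\cdot48^R$. On this event, (P1) and $P(0)=0$ give $V:=\sup_{[0,1]}|P'|\ge48R\cdot8^R$.

By (P2), the set $\{|P'|\le8^{-R}V\}$ has measure at most $1/2$. Its complement splits into at most $3R$ intervals on which $P'$ is monotone. By (P3),
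$$\Big|\int_0^1e^{jP(\alpha)}d\alpha\Big|\le\frac12+\frac{12R\,8^R}{V}\le\frac34 .$$
This proves (7).

Next we use Esseen's smoothing argument [17]. The function $(\sin(t/2)/(t/2))^2$ is nonnegative, is at least $1/2$ on $[-1,1]$, and is the Fourier transform of the density $(1-|\lambda|)_+$. Hence

$$
\begin{aligned}
\mathbb P\Big(\Big\|\sum_bF(d_b)\Big\|_\infty\le\delta\Big)
&\le2^q\int\big|\mathbb Ee^{j\lambda\cdot F/\delta}\big|^B\prod_r(1-|\lambda_r|)_+\,d\lambda\\
&\le(4\delta\Lambda)^q+2^qe^{-BK^{-C_0}} .
\end{aligned}
$$

Set $\delta=e^{-A}/(4\Lambda)$ with $A\ge1$, and suppose that

$$
B\ge K^{C_0}q(A+1).\tag{8}
$$

The last bound is then at most $e^{-q(A-1)}$. The runs are independent, so the stacked cumulants satisfy

$$
\mathbb P\big(\|\kappa(\theta)-\kappa(\theta')\|_\infty\le\delta\big)\le e^{-qL(A-1)}.\tag{9}
$$

**Step 3: Separation of all pairs.**

For binary links, take
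$$q=\Big\lceil\sqrt{\tfrac{m}{L\ln K}}\,\Big\rceil,\qquad A=1+\frac{2m+3}{qL}.$$
The sum of (9) over at most $4^m$ pairs is less than $0.05$.

For real weights, take $q=\lceil4m/L\rceil$. By Assumption 4, the function $g$ of Appendix B is bounded by $1$ and is $K$-Lipschitz in $\theta$. The formula expressing a cumulant through moments has at most $R^R$ terms, with coefficients of modulus at most $R!$. So $\kappa$ has a Lipschitz constant $B^{C_2q}\ge K$.

Choose a grid in $\Theta$ within distance $\delta B^{-C_2q}/4\le\varepsilon/4$ of every point. It can be taken to have at most $(e^AB^{C_3q})^m$ points. Put $A=C_3q\ln B+4$. The sum of (9) over grid pairs at distance at least $\varepsilon/2$ is at most
$$\exp\big(2m(A+C_3q\ln B)-4m(A-1)\big)=e^{-4m}<0.05 .$$

In both cases (8) holds for $B=\lceil K^{C_4}\rceil$ with $C_4$ large, because $q(A+1)=O(K^2\ln B)$. Passing to nearest grid points in the real case, we conclude that with probability at least $0.95$,

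$$
\|\theta-\theta'\|\ge\varepsilon\ \Longrightarrow\ \|\kappa(\theta)-\kappa(\theta')\|_\infty>\delta/2\qquad\text{for all }\theta,\theta'\in\Theta.\tag{10}
$$

**Step 4: Sampling error.**

By (3), with probability at least $0.95$ over the inputs, all $m_yL$ quantities $W$ are at most $B^{O(q)}/\sqrt N$. Fix such inputs and any $\theta$. Apply (4) with $M=1$, and note that $\mathbb E(1+|n_0|)^{2R}\le(CR)^R$. By Chebyshev's inequality, with probability at least $0.9$ over the noise, all moment errors are at most $B^{O(q)}/\sqrt N$.

The $r$-th moment has modulus at most $(CR)^r$. As long as the errors are at most one, passing to cumulants therefore multiplies them by at most $B^{O(q)}$.

Thus $N=\lceil B^{C_5q}\delta^{-2}\rceil$ ensures $\|\hat\kappa-\kappa(\theta)\|_\infty\le\delta/4$. By (2) and (10), $\|\hat\theta-\theta\|<\varepsilon$. Finally, $\ln(m_yLN)=O(A+q\ln K)$, which gives both bounds. ∎

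### F. Proof of Theorem 5

Divide the data by $\sigma$. The noise is now standard normal, with density $\mathsf n$, and the outputs lie in $[-\mu,\mu]$ with $\mu=1/\sigma$. Put $J=m_yL$.

**Step 1: Moment comparison.**

Let $p=\pi*\mathsf n$ and $p'=\pi'*\mathsf n$, where $\pi,\pi'$ are laws on $[-\mu,\mu]$. We have
$$\frac1{p'(y)}\le\sum_{c=\pm\mu}\frac1{\mathsf n(y-c)},\qquad\int\frac{\mathsf n(y-z)\,\mathsf n(y-z')}{\mathsf n(y-c)}\,dy=e^{(z-c)(z'-c)} .$$
Therefore

$$
\mathrm{KL}(p\|p')\le\int\frac{(p-p')^2}{p'}\le\sum_{c=\pm\mu}\sum_{r\ge1}\frac1{r!}\Big(\int(z-c)^r\,d(\pi-\pi')\Big)^2 .
$$

Each normalized moment $\int((z-c)/(2\mu))^rd\pi$ lies in a fixed interval of length one. Suppose that these moments of $\pi$ and $\pi'$ agree within $\eta$ for $r\le R$ and $c=\pm\mu$. Then, for every $t\ge1$,

$$
\mathrm{KL}(p\|p')\le2\eta^2e^{4\mu^2}+2t^{-R}e^{4\mu^2t}.\tag{11}
$$

**Step 2: Binary links.**

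Observing a multiset is equivalent to observing its elements in uniformly random order. For $z\in[-\mu,\mu]^N$, let $P_z$ be the law of a random permutation of $(z_i+n_i)_{i\le N}$. Put $\ell=\ln(N+16)$.

**Lemma 5.** There is a law $Q$ such that $\mathrm{KL}(P_z\|Q)\le C_\mu\ell^2/\ln\ell$ for all $z\in[-\mu,\mu]^N$.

*Proof.* Let $p_i=\mathsf n(\cdot-z_i)$. Their average $\bar p$ is the marginal density of each coordinate $Y_i$ under $P_z$. Hence, for any positive density $p'$,
$$\mathrm{KL}(P_z\|p'^{\otimes N})=\sum_iI(Y_i;Y_1,\dots,Y_{i-1})+N\,\mathrm{KL}(\bar p\|p').$$

Given the first $i-1$ indices of the permutation, $Y_i$ is independent of the earlier values. Its density is then the average $p_S$ over the remaining indices, which form a uniform subset $S$ of size $N-i+1$. The variance bound for sampling without replacement shows that the $i$-th information term is at most

$$
\mathbb E\int\frac{(p_S-\bar p)^2}{\bar p}\le\frac1{|S|}\Big(\int\frac{N^{-1}\sum_{i'}p_{i'}^2}{\bar p}-1\Big)\le\frac1{|S|}\Big(\int\max_{i'}p_{i'}-1\Big)\le\frac\mu{|S|}.
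$$

These terms sum to at most $\mu(1+\ln N)$.

In (11), take $t=\ell$, $R=\lceil(4\mu^2+3)\ell/\ln\ell\rceil$ and $\eta=e^{-2\mu^2-\ell}$. The right side is then at most $1/N$. Divide the range of the $2R$ normalized moments into cubes of side at most $\eta$, and choose one mixture $p'$ from each occupied cube. There are at most $\lceil1/\eta\rceil^{2R}$ of them.

Let $Q$ be the uniform mixture of the laws $p'^{\otimes N}$. Then
$$\mathrm{KL}(P_z\|Q)\le2R\ln\lceil1/\eta\rceil+\mu(1+\ln N)+1,$$
which has the stated order. ∎

Take a successful experiment. Fix a schedule, and fix inputs for which the guarantee of Definition 3 holds. Let $\theta$ be uniform on $\{0,1\}^m$. Given $\theta$, the $J$ multisets are independent. Fano's inequality and Lemma 5 give

$$
(0.9m-1)\ln2\le I(\theta;\text{data})\le\max_\theta\mathrm{KL}(P_{\text{data}|\theta}\|Q^{\otimes J})\le C_\mu J\ell^2/\ln\ell .
$$

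Hence $\ell^2\ge c'x\ln\ell$. Since $\ln\ell\ge1$, this first gives $\ell\ge\sqrt{c'x}$, and then $\ell^2\ge\frac12c'x\ln(c'x)$. The binary bound follows for large $x$.

**Step 3: Real weights.**

Take a successful experiment, and draw all sampling instants independently and uniformly on $(0,T]$ with $T=100JN^2$. Assumption 2 holds with probability at least $0.99$. By Fubini's theorem, there are fixed inputs for which the guarantee of Definition 3 holds on a set of schedules of probability at least $0.891$. For these inputs and every $\theta$, the estimator succeeds with probability at least $0.8$ over the schedule and the noise.

Each multiset now consists of $N$ i.i.d. draws from a Gaussian mixture, whose mixing moments are continuous in $\theta$. Set $R=\lfloor(m-1)/J\rfloor$. Consider the sphere of radius $1/2$ inscribed in $[0,1]^m$, and map each of its points to the first $R$ moments of all $J$ mixing laws.

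The target has dimension at most $m-1$. By the Borsuk–Ulam theorem, two antipodal points $\theta_+$ and $\theta_-$ have the same image. By (11) with $\eta=0$ and $t=R$, the relative entropy between their data laws is at most $2JN\,R^{-R}e^{4\mu^2R}$.

On the other hand, $\|\theta_+-\theta_-\|=1$, so the two success events are disjoint. The total variation distance between the data laws is therefore at least $0.6$. By Pinsker's inequality, their relative entropy exceeds $1/2$. Thus

$$
n=JN\ge\tfrac14R^Re^{-4\mu^2R}.
$$

Since $R\ge x-2$, the bound for real weights follows for large $x$. ∎
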